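\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\reals}{\mathbf R}
\newcommand{\cplx}{\mathbf C}
\newcommand{\symm}{\mathbf S}
\newcommand{\id}{\mathbf I}
\newcommand{\Expect}{\mathop{\mathbf E}\nolimits}
\newcommand{\Card}{\mathop{\mathbf{Card}}\nolimits}
\newcommand{\Tr}{\mathop{\mathbf{Tr}}\nolimits}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}

\title{Covariance selection at any sample size\\ and any condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $N$ samples from a centered Gaussian distribution whose inverse covariance lies in a known convex set of dimension $m$, such as a sparsity pattern, we show that the maximum likelihood estimate, whenever it exists, has error $O(m/N)$. The error is the squared Wasserstein distance in the Mahalanobis norm of the true distribution. The constant is universal, and nothing is assumed about $N$, the number $n$ of variables or the condition number. On graphs of bounded average degree, a constant number of samples therefore gives a small error per variable. When the pattern is unknown and has $k$ edges, a modified (still combinatorial) cardinality-penalized likelihood reaches $O((n+k\log n)/N)$ for a truncated version of this error. Finally, on the triangular lattice with $N\le\sqrt n/4$, we show that the rate $m/N$ is optimal once the condition number is large enough.
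\end{abstract}

\section{Introduction}
We study the accuracy of covariance selection when samples are scarce. We observe $N$ independent vectors $y_1,\ldots,y_N\in\reals^n$ with distribution $\mathcal N(0,C)$, where $C\succ0$, and form $\Sigma=N^{-1}\sum_i y_iy_i^T$. Dempster \cite{Demp72} proposed to estimate $C$ by maximum likelihood after prescribing zeroes in its inverse. His estimate is $\hat X^{-1}$, where $\hat X$ solves
\begin{equation}\label{eq:ml}
\begin{array}{ll}
\mbox{maximize} & \log\det X-\langle\Sigma,X\rangle\\
\mbox{subject to} & X\in\cK
\end{array}
\end{equation}
and $\cK$ is the set of positive definite matrices whose off-diagonal entries are supported on a given graph. With $k$ edges, $\cK$ has dimension $m=n+k$. To select the graph as well, d'Aspremont, Banerjee and El Ghaoui \cite{dABE08} start from the problem
\begin{equation}\label{eq:card}
\begin{array}{ll}
\mbox{maximize} & \log\det X-\langle\Sigma,X\rangle-\rho\Card(X)\\
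\mbox{subject to} & \alpha\id\preceq X\preceq\beta\id,
\end{array}
\end{equation}
where $\Card(X)$ counts nonzero entries and the user chooses $\rho$, $\alpha$ and $\beta$.

Both formulations rest on the principle that an estimate with fewer parameters is more stable. For a fixed model and $N\to\infty$, classical theory confirms this and gives an error of order $m/N$. In applications however, $N$ is often much smaller than $n$ and $C$ is badly conditioned. It is then unclear whether the number of parameters still governs the error, and how much the answer depends on $\alpha$ and $\beta$.

Here, we prove that the classical rate holds at every sample size. For any convex set $\cK$ of dimension $m$ containing $C^{-1}$, the solution of (\ref{eq:ml}) has squared Wasserstein error $O(m/N)$ in the norm $\|C^{-1/2}\cdot\|$, with a universal constant (Theorem~\ref{th:ml}). In particular, the fitted variances of all linear combinations of the variables are correct within a factor $1\pm\epsilon$ on a subspace of codimension $O(m/(N\epsilon^2))$. On a graph of average degree $d$, the error per variable is $O((d+1)/N)$, however large $n$ and $\beta/\alpha$ are. For an unknown graph, a modification of (\ref{eq:card}) obeys a similar bound for a truncated error, at the cost of a factor $\log n$ per edge (Theorem~\ref{th:card}). The exceptional directions cannot be avoided: on a large, badly conditioned planar lattice, every estimator misses the variance by a power of the condition number in order $m/N$ directions (Theorem~\ref{th:lower}).

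Earlier work on (\ref{eq:ml}) with $N<n$ and a general graph is mostly about the \emph{existence} of a solution \cite{Buhl93,Uhle12,Gros18,Bern21}. For example, four samples suffice on planar graphs \cite{Gros18}. These results do not bound the error. Error bounds for $\ell_1$ methods assume bounded eigenvalues and $N\gg(n+k)\log n$ \cite{Roth08}, incoherence \cite{Ravi11}, or a norm bound on $C^{-1}$ \cite{Cai11}. In \cite{Misr20,Keln20}, the graph is recovered without a condition number bound, provided its edges are strong enough, but knowing the graph does not by itself give accurate variances. Closest to our results, Devroye, Mehrabian and Reddad \cite{Devr20} obtain the total variation rates $\sqrt{m/N}$ for a known graph and $\sqrt{m\log n/N}$ for an unknown one, for every $C$ in the model. Total variation is at most one, so these bounds are informative only when $N>m\ge n$. We are not aware of a published error bound for general graphs that is uniform in $C$ and informative for $N<n$.

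Our use of convexity is a matrix version of an argument of van de Geer \cite{Geer93}, and our modification of (\ref{eq:card}) is modeled on the $\rho$-estimators of Baraud, Birg\'e and Sart \cite{Bara17,Bara18}. These authors apply a bounded transform to a ratio of densities. We apply it to each eigenvalue of $CX$, which keeps the error informative when the two distributions are nearly singular to each other. The main new step is to bound the local entropy of the resulting nonlinear family of matrices independently of $n$ and of the condition number.

Section~\ref{s:setup} states the upper bounds and reduces them to one uniform inequality, which we prove in Section~\ref{s:uniform}. Section~\ref{s:lattice} gives the lower bound.

\section{Problem setup}\label{s:setup}
We write $\symm_n$ for the symmetric matrices of order $n$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The letter $c$ denotes a positive universal constant which may change from line to line. Estimators are assumed measurable.

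\subsection{Measuring the error}
For $X\succ0$, let $w_1,\ldots,w_n$ be the eigenvalues of $(CX)^{-1}$. They are the ratios of fitted to true variance along the generalized eigenvectors of the pair $(X^{-1},C)$. We define
\[
\delta(X)=\sum_{i=1}^n\frac{(w_i-1)^2}{(w_i+1)^2},\qquad
\cW(X)=\sum_{i=1}^n\frac{(w_i-1)^2}{w_i+1},\qquad
J(X)=\sum_{i=1}^n\frac{(w_i-1)^2}{w_i},
\]
so that $\delta\le\cW\le J$. The squared Wasserstein distance
\[
\min\left\{\Expect\|C^{-1/2}(y-y')\|^2:\ y\sim\mathcal N(0,C),\ y'\sim\mathcal N(0,X^{-1})\right\}=\sum_{i=1}^n(\sqrt{w_i}-1)^2
\]
lies between $\cW(X)/2$ and $\cW(X)$, and $J(X)/2$ is the symmetrized Kullback--Leibler divergence. The truncated error $\delta$ counts inaccurate directions. For $0<\epsilon\le1$, at most $9\delta(X)/\epsilon^2$ of the $w_i$ fall outside $[1-\epsilon,1+\epsilon]$, so
\[
(1-\epsilon)\,v^TCv\le v^TX^{-1}v\le(1+\epsilon)\,v^TCv
\]
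for all $v$ in a subspace of codimension at most $9\delta(X)/\epsilon^2$.

\subsection{Error bounds}
We begin with problem (\ref{eq:ml}).

\begin{theorem}\label{th:ml}
Let $\cK$ be a nonempty convex set of positive definite matrices whose affine hull has dimension $m\ge1$, and let $N\ge1$.
\begin{enumerate}
\item[(a)] Suppose that $C^{-1}\in\cK$. For every $t\ge0$, with probability at least $1-e^{-t}$, any solution $\hat X$ of (\ref{eq:ml}) satisfies
\[
\cW(\hat X)\le c\,\frac{m+t}{N}.
\]
If a solution exists almost surely, then $\Expect\cW(\hat X)\le cm/N$.
\item[(b)] Let $C\succ0$ be arbitrary. If $\hat X\in\cK$ is almost surely within $\epsilon\ge0$ of the optimal value of (\ref{eq:ml}), then
\[
\Expect\delta(\hat X)\le c\left(\inf_{X_0\in\cK}J(X_0)+\frac mN+\epsilon\right).
\]
\end{enumerate}
\end{theorem}

When $\cK$ is defined by a graph and by $\alpha\id\preceq X\preceq\beta\id$ with $0<\alpha<\beta<\infty$, a solution always exists, and the bound in (a) does not depend on $\alpha$ or $\beta$. Part (b) shows that a duality gap of order $m/N$ is enough for the error $\delta$, which suits first-order solvers. The eigenvalue bounds matter only for losses that are unbounded as $w_i\to0$. For Stein's loss they enter through a logarithm.

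\begin{corollary}\label{cor:stein}
In Theorem~\ref{th:ml}(a), suppose that $\cK$ is closed and contained in $\{\alpha\id\preceq X\preceq\beta\id\}$, with $0<\alpha<\beta<\infty$. Then
\[
\Expect\left[\Tr(C\hat X)^{-1}+\log\det(C\hat X)-n\right]\le c\,\frac mN\left(1+\log\frac\beta\alpha\right).
\]
\end{corollary}

We now turn to unknown graphs. Let $f(X)=\langle\Sigma,X\rangle-\log\det X$, and let $\mathcal X$ be the set of positive definite matrices with $\alpha\id\preceq X\preceq\beta\id$, where $0\le\alpha<\beta\le\infty$. Problem (\ref{eq:card}) compares two candidates through the difference $f(X)-f(X')$. When $N<n$ and $\beta=\infty$, a single direction in the kernel of $\Sigma$ can make this difference arbitrarily negative. We replace it by its midpoint approximation
\[
\Psi(X,X')=\left\langle\nabla f\Big(\frac{X+X'}2\Big),X-X'\right\rangle=\left\langle\Sigma-2(X+X')^{-1},X-X'\right\rangle,
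\]
in which each direction contributes a bounded amount to the determinant term. Note that $\Psi(X,X')=-\Psi(X',X)$. The modified problem is to minimize over $X\in\mathcal X$ the function
\begin{equation}\label{eq:mid}
\Upsilon(X)=\sup_{X'\in\mathcal X}\left\{\Psi(X,X')+\rho\Card(X)-\rho\Card(X')\right\},
\end{equation}
which is finite and nonnegative. We write $k(X)=(\Card(X)-n)/2$ for the number of edges of $X$.

\begin{theorem}\label{th:card}
There is a universal constant $c_1$ with the following property. Let $n\ge2$, $N\ge1$ and $\rho\ge c_1(\log n)/N$, and let $\tilde X\in\mathcal X$ satisfy $\Upsilon(\tilde X)\le\inf_{\mathcal X}\Upsilon+1/N$. Then, for every $C\succ0$,
\[
\Expect\left[\delta(\tilde X)+\rho\,k(\tilde X)\right]\le c\inf_{X_0\in\mathcal X}\left\{J(X_0)+\rho\,k(X_0)+\frac nN\right\}.
\]
\end{theorem}

Taking $\alpha=0$, $\beta=\infty$ and $\rho=c_1(\log n)/N$, we get $\Expect\delta(\tilde X)\le c(n+k\log n)/N$ whenever $C^{-1}$ has $k$ edges, with no prior knowledge of $k$ or of the spectrum. This is a statement about estimation by (\ref{eq:mid}). We do not claim that it holds for (\ref{eq:card}) itself, that the graph is recovered exactly, or that (\ref{eq:mid}) can be solved in polynomial time.

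\subsection{Reduction to a uniform inequality}
Both theorems follow from the next result, proved in Section~\ref{s:uniform}.

\begin{proposition}\label{prop:key}
There is a universal constant $c_0$ such that, for every $C\succ0$, every $N\ge1$ and every affine subspace $L\subset\symm_n$ of dimension $m\ge1$ containing a positive definite matrix, the random variable
\[
Z_L=\sup_{X\in L,\ X\succ0}\left\{\frac{\delta(X)}9-\Psi(X,C^{-1})\right\}
\]
satisfies $\Expect\exp(NZ_L/c_0)\le e^m$.
\end{proposition}

In particular $\Expect Z_L\le c_0m/N$, and $Z_L\le c_0(m+t)/N$ with probability at least $1-e^{-t}$.

The substitutions $X\to C^{1/2}XC^{1/2}$ and $\Sigma\to C^{-1/2}\Sigma C^{-1/2}$ preserve $\Psi$, the $w_i$, convexity and dimensions, and change $f$ by a constant. Until the end of Section~\ref{s:uniform} we therefore assume $C=\id$, with edges still counted in the original coordinates. Setting $T=(X-\id)(X+\id)^{-1}$, we then have
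\begin{equation}\label{eq:T}
\delta(X)=\|T\|_F^2\qquad\mbox{and}\qquad\Psi(X,\id)=\langle\Sigma,X-\id\rangle-2\Tr T.
\end{equation}
The following lemma lets us compare $X$ with a matrix other than the true one.

\begin{lemma}\label{lem:compare}
For all $X,X_0\succ0$,
\[
\Psi(X,X_0)\ge\Psi(X,\id)-\frac{\delta(X)}{18}-10J(X_0)-\langle\Sigma-\id,X_0-\id\rangle.
\]
\end{lemma}

\begin{proof}
Let $D=X_0-\id$ and $R=(X+\id)^{-1}$. We have
\begin{align*}
\Psi(X,X_0)&=\langle\Sigma,X-X_0\rangle+2n-4\Tr X(X+X_0)^{-1},\\
(X+X_0)^{-1}&=R-RDR+RD(X+X_0)^{-1}DR,
\end{align*}
and $4RXR=\id-T^2$. Hence
\[
\Psi(X,X_0)-\Psi(X,\id)=-\langle\Sigma-\id,D\rangle-\langle T^2,D\rangle-\langle\id-T^2,D(X+X_0)^{-1}D\rangle.
\]
Since $0\preceq T^2\preceq\id$, the last inner product is at most $\Tr DX_0^{-1}D=J(X_0)$. In an eigenbasis of $D$, write $\langle T^2,D\rangle=\sum_i\tau_id_i$, where $d_i>-1$, $\tau_i\in[0,1]$ and $\sum_i\tau_i=\delta(X)$. We have
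\[
\tau_id_i\le\frac{\tau_i}{18}+\frac{9d_i^2}{1+d_i},
\]
using $d\le1/18+9d^2/2$ for $d\le1$ and $d\le2d^2/(1+d)$ for $d>1$. Summing gives $\langle T^2,D\rangle\le\delta(X)/18+9J(X_0)$.
\end{proof}

\paragraph{Proof of Theorem~\ref{th:ml}.}
Let $L$ be the affine hull of $\cK$. In (a) we have $\id\in\cK$, so first-order optimality gives $\langle\Sigma-\hat X^{-1},\hat X-\id\rangle\le0$. With (\ref{eq:T}), this yields
\[
-Z_L\le\Psi(\hat X,\id)\le\sum_{i=1}^n\left(1-w_i-2\,\frac{1-w_i}{1+w_i}\right)=-\cW(\hat X),
\]
and (a) follows from Proposition~\ref{prop:key}. For (b), fix $X_0\in\cK$. The midpoint of $\hat X$ and $X_0$ is feasible and $f$ is convex, so
\[
\tfrac12\Psi(\hat X,X_0)\le f(\hat X)-f\big((\hat X+X_0)/2\big)\le\epsilon.
\]
Lemma~\ref{lem:compare} now gives
\[
\frac{\delta(\hat X)}{18}\le2\epsilon+Z_L+10J(X_0)+\langle\Sigma-\id,X_0-\id\rangle,
\]
where the last term has mean zero. \qed

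\paragraph{Proof of Corollary~\ref{cor:stein}.}
The loss equals $\sum_i(w_i-1-\log w_i)$, and all $w_i\ge\alpha/\beta$. It suffices to check that
\[
w-1-\log w\le\big(1+\max\{0,\log(1/w)\}\big)\frac{(w-1)^2}{w+1}.
\]
For $w\ge1$ this is $\log w\ge2(w-1)/(w+1)$. For $w<1$ it rearranges to $w(3-w)\log(1/w)\le2(1-w)$, which follows from $\log(1/w)\le(1-w)/\sqrt w$ and $\sqrt w(3-w)\le2$. \qed

\paragraph{Proof of Theorem~\ref{th:card}.}
A graph $G$ with $|G|$ edges defines a subspace $L_G$ of dimension $n+|G|$. Let
\[
Z_*=\max_G\left\{Z_{L_G}-\frac{c_0(1+2\log n)|G|}{N}\right\}.
\]
By Proposition~\ref{prop:key}, $\Expect\exp(NZ_*/c_0)\le e^n\sum_Gn^{-2|G|}\le e^{n+1/2}$, so $\Expect Z_*\le2c_0n/N$. Take $c_1=4c_0$, so that $\rho\ge c_0(1+2\log n)/N$. Fix $X_0\in\mathcal X$ and put
\[
H=Z_*+10J(X_0)+\langle\Sigma-\id,X_0-\id\rangle.
\]
Lemma~\ref{lem:compare} shows that $\Psi(X,X_0)\ge\delta(X)/18-\rho k(X)-H$ for every $X\succ0$. By antisymmetry of $\Psi$, this implies $\Upsilon(X_0)\le H+2\rho k(X_0)$. Choosing $X'=X_0$ in (\ref{eq:mid}), it also implies
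\[
\Upsilon(\tilde X)\ge\frac{\delta(\tilde X)}{18}+\rho k(\tilde X)-H-2\rho k(X_0).
\]
Since $\Upsilon(\tilde X)\le\Upsilon(X_0)+1/N$, we get $\delta(\tilde X)/18+\rho k(\tilde X)\le2H+4\rho k(X_0)+1/N$. We conclude by taking expectations. \qed

\section{The uniform inequality}\label{s:uniform}
In this section we prove Proposition~\ref{prop:key}. We parametrize $L$ affinely by $x\in\reals^m$ and, for $X\succ0$, we set
\[
\Delta=X-\id\qquad\mbox{and}\qquad F(X)=(\Delta+4\id)^{-1}\Delta.
\]
The eigenvalues of $F(X)$ lie in $(-1/3,1)$. A symmetrization argument will reduce the proposition to a bound on the entropy of the sets
\[
\cZ(R)=\left\{F(X)U:\ X\in L,\ X\succ0,\ \|F(X)U\|_F^2+N\|F(X)\|_F^2\le R^2\right\},
\]
where $U\in\reals^{n\times N}$ is fixed. A net in the parameter $x$ would introduce the condition number, so we use the fact that $F(X)U$ is a rational function of $x$. Its degree depends on $n$. We remove this dependence by approximating it with a few steps of an iteration that solves only small linear systems.

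\subsection{Packing the image of a rational map}
Bounding entropy through algebraic degree is a classical idea (see \cite{Yomd04}). We need a version that does not involve the ambient dimension, and derive it from two standard facts.

\paragraph{Volume of algebraic sets \cite{Chir89}.}
Let $\cV\subset\cplx^p$ be an irreducible algebraic set of dimension $j\ge1$, let $v\in\cV$ and $r>0$. The $2j$-dimensional volume of the part of $\cV$ within distance $r$ of $v$ lies between $\pi^jr^{2j}/j!$ and $\deg(\cV)\,\pi^jr^{2j}/j!$.

\paragraph{Two-homogeneous B\'ezout bound \cite{Somm05}.}
A system of $j+s$ polynomial equations in $(x,q)\in\cplx^j\times\cplx^s$, each of degree at most $d$ in $x$ and at most one in $q$, has at most $d^j\binom{s+j}{j}$ isolated solutions.

\begin{lemma}\label{lem:pack}
Let $g:\cplx^m\times\cplx^s\to\cplx^p$ and $h:\cplx^m\times\cplx^s\to\cplx^s$ be polynomial maps of degree at most $d\ge1$ in $x$ and at most one in $q$, where $s\ge0$. On the set of $x$ where $\partial h/\partial q$ is invertible, assumed nonempty, let $q(x)$ solve $h(x,q)=0$ and let $\varphi(x)=g(x,q(x))$. Any family of values of $\varphi$ with norms at most $r$ and mutual distances at least $\eta$ has cardinality at most
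\[
d^m\binom{s+m}{m}\left(1+\frac{4r}{\eta}\right)^{2m}.
\]
\end{lemma}

\begin{proof}
The Zariski closure $\cV$ of the image of $\varphi$ is irreducible, of dimension $j\le m$. If $j=0$ it is a point, so assume $j\ge1$. Restrict $x$ to a $j$-dimensional affine subspace on which the differential of $\varphi$ is injective at some point. The restricted map still has a Zariski dense image in $\cV$, so its fibers are finite and nonempty outside a proper algebraic subset $\cV'$ of $\cV$.

A generic affine subspace $\mathcal A$ of codimension $j$ meets $\cV$ in $\deg(\cV)$ points, none of them in $\cV'$. Each of these points gives a solution $(x,q(x))$ of the $s+j$ equations
\[
h(x,q)=0,\qquad g(x,q)\in\mathcal A.
\]
This solution is isolated, because a nearby solution $(x',q')$ has $q'=q(x')$, with $x'$ in one of finitely many finite fibers. Hence $\deg(\cV)\le d^j\binom{s+j}{j}\le d^m\binom{s+m}{m}$.

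The open balls of radius $\eta/2$ around the points of the family are disjoint, and lie within distance $2r+\eta/2$ of any one of these points. Comparing the volumes of their intersections with $\cV$ bounds their number by $\deg(\cV)(1+4r/\eta)^{2j}$.
\end{proof}

\subsection{A preconditioned iteration}
We now bound the entropy of $\cZ(R)$.

\begin{lemma}\label{lem:entropy}
Let $U\in\reals^{n\times N}$, $R>0$ and $0<\epsilon\le1$. If $M$ points of $\cZ(R)$ have mutual Frobenius distances at least $\epsilon R$, then
\[
\log M\le cm\log\frac2\epsilon+m\log\left(1+\frac{R^2}{m}\right).
\]
\end{lemma}

To prove this, let $b=R^2/N$ and consider $X\succ0$ with $\|F(X)\|_F^2\le b$. The matrix $z=F(X)U$ solves $(\Delta+4\id)z=\Delta U$. This system can be arbitrarily badly conditioned, but $\Delta$ has only $O(b)$ eigenvalues larger than one. We deflate them with a random sketch, as is done in randomized linear algebra \cite{Halk11,Fran23}.

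\paragraph{Step 1.}
We construct a random matrix $\Omega\in\reals^{n\times r}$, with $r\le cb$ and a distribution that does not depend on $X$, such that
\begin{equation}\label{eq:sketch}
\Delta^2\preceq\id+\Gamma\Gamma^T,\qquad\mbox{where }\Gamma=\Delta\Omega,
\end{equation}
with probability at least $1/2$. If $b\le1/25$, then $\|F(X)\|\le1/5$, hence $\|\Delta\|\le1$, and we take $r=0$.

Otherwise, let $\Omega$ have independent $\mathcal N(0,2/r)$ entries and put $A=\Delta(\id+\Delta^2)^{-1/2}$. We have $\|A\|\le1$, and $\Tr A^2\le17b$ because $(\lambda+4)^2\le17(1+\lambda^2)$ for all real $\lambda$. By \cite[Theorem~4]{Kolt17}, the empirical covariance of $r$ independent $\mathcal N(0,S)$ vectors differs from $S$, in expected operator norm, by at most
\[
c\left(\sqrt{\|S\|\Tr S/r}+\Tr S/r\right).
\]
We apply this to $S=A^2$, with $r$ the ceiling of a large universal multiple of $b$. Then $r\le cb$, since $b>1/25$. By Markov's inequality, $A^2-A\Omega\Omega^TA/2\preceq\id/2$ with probability at least $1/2$. Multiplying on both sides by $(\id+\Delta^2)^{1/2}$ gives (\ref{eq:sketch}).

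\paragraph{Step 2.}
Suppose that (\ref{eq:sketch}) holds, and let $E=(\id+\Gamma\Gamma^T)^{-1}\Delta$. Then $EE^T\preceq(\id+\Gamma\Gamma^T)^{-1}$, so $\|E\|\le1$. Since $\Delta+4\id\succeq3\id$, the matrix $B=\Delta+4\id-E$ is invertible, with $\|B^{-1}\|\le1/2$. Define
\begin{equation}\label{eq:iter}
z_0=0,\qquad Bz_{i+1}=\Delta U-Ez_i.
\end{equation}
We have $z_{i+1}-z=-B^{-1}E(z_i-z)$, and after $\ell$ iterations
\begin{equation}\label{eq:conv}
\|z_\ell-z\|_F\le2^{-\ell}\|z\|_F.
\end{equation}

\paragraph{Step 3.}
We now fix $\Omega$ and write $z_\ell$, as a function of $x$, in the format of Lemma~\ref{lem:pack}. Because $\Delta-E=\Gamma(\id+\Gamma^T\Gamma)^{-1}\Gamma^T\Delta$, the recursion (\ref{eq:iter}) is equivalent to
\begin{align}
4z_{i+1}&=\Delta(U-z_i)-\Gamma q_i,\label{eq:z}\\
(\id+\Gamma^T\Gamma)q_i&=\Gamma^T\Delta(z_{i+1}-z_i),\label{eq:q}
\end{align}
for $i=0,\ldots,\ell-1$, with auxiliary variables $q_i\in\reals^{r\times N}$. The matrices $\Delta$ and $\Gamma$ are affine in $x$. By induction, (\ref{eq:z}) expresses $z_i$ as a polynomial of degree at most $i$ in $x$ and at most one in $q=(q_0,\ldots,q_{\ell-1})$. Let $g(x,q)$ be this expression for $z_\ell$. Substituting the $z_i$ into (\ref{eq:q}) gives a square system $h(x,q)=0$ of size
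\[
s=\ell rN\le c\,\ell R^2,
\]
of degree at most $\ell+2$ in $x$ and at most one in $q$. When $X\succ0$ satisfies (\ref{eq:sketch}), this system has exactly one solution, since (\ref{eq:iter}) determines the $z_i$ and (\ref{eq:q}) then determines the $q_i$. At every such $x$, the matrix $\partial h/\partial q$ is therefore invertible and $z_\ell=\varphi(x)$.

\paragraph{Entropy estimate.}
For each of the $M$ points, choose a matrix $X$ that represents it in the definition of $\cZ(R)$. By Step 1 and averaging, a single $\Omega$ satisfies (\ref{eq:sketch}) for at least $M/2$ of these matrices. Take $\ell=\lceil\log_2(4/\epsilon)\rceil$. By (\ref{eq:conv}), the corresponding iterates $z_\ell$ have norms at most $2R$ and mutual distances at least $\epsilon R/2$. By Step 3 they are values of one map $\varphi$, and Lemma~\ref{lem:pack} gives
\[
\frac M2\le(\ell+2)^m\binom{s+m}{m}\left(1+\frac{16}{\epsilon}\right)^{2m}.
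\]
Since $\binom{s+m}{m}\le(e(1+s/m))^m\le(c\,\ell(1+R^2/m))^m$, Lemma~\ref{lem:entropy} follows. \qed

\subsection{Symmetrization and chaining}
We can now prove Proposition~\ref{prop:key}. We bound $Z_L$ by a Gaussian process with a negative quadratic term, of the kind used in \cite{Lian15} for least squares.

\paragraph{Truncation.}
Write $F=F(X)$. An eigenvalue $u\in(-1/3,1)$ of $F$ corresponds to the eigenvalue $4u/(1-u)$ of $X-\id$ and to the eigenvalue $2u/(1+u)$ of $T$. On this interval,
\[
\frac{4u}{1-u}\ge4u+3u^2,\qquad\frac{4u}{1+u}\le4u-2u^2,\qquad\left|\frac{2u}{1+u}\right|\le3|u|.
\]
Since $\Sigma\succeq0$, (\ref{eq:T}) gives $\Psi(X,\id)\ge4\langle\Sigma-\id,F\rangle+3\langle\Sigma,F^2\rangle+2\|F\|_F^2$ and $\delta(X)\le9\|F\|_F^2$. Therefore
\begin{equation}\label{eq:trunc}
\frac{\delta(X)}9-\Psi(X,\id)\le4\langle\id-\Sigma,F\rangle-\frac12\langle\id+\Sigma,F^2\rangle-\frac12\|F\|_F^2.
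\end{equation}

\paragraph{Symmetrization.}
Write $\Sigma=YY^T/N$, where $Y\in\reals^{n\times N}$ is standard Gaussian, and let $\Sigma'=Y'Y'^T/N$ be an independent copy. The right-hand side of (\ref{eq:trunc}) is the conditional expectation, given $Y$, of the same expression with $\Sigma'$ in place of $\id$. The matrices $U=(Y'+Y)/\sqrt2$ and $V=(Y'-Y)/\sqrt2$ are independent and standard Gaussian, with
\[
N(\Sigma'-\Sigma)=UV^T+VU^T\qquad\mbox{and}\qquad N(\Sigma'+\Sigma)\succeq UU^T.
\]
It follows that $NZ_L\le\Expect[\,\Xi\mid Y]$, where
\[
\Xi=\sup_{X\in L,\ X\succ0}\left\{8\langle F(X)U,V\rangle-\frac{\sigma(X)^2}{2}\right\},\qquad
\sigma(X)^2=\|F(X)U\|_F^2+N\|F(X)\|_F^2.
\]

\paragraph{Chaining.}
We condition on $U$ and let $\xi(R)=\sup_{z\in\cZ(R)}\langle z,V\rangle$, ignoring the radii for which $\cZ(R)$ is empty. We use two standard inequalities \cite{Bouc13}. Dudley's inequality bounds $\Expect\xi(R)$ by $c\int_0^{2R}\sqrt{\log M(\eta)}\,d\eta$, where $M(\eta)$ is the packing number of $\cZ(R)$ at distance $\eta$. Gaussian concentration shows that $\xi(R)$ exceeds its mean by more than $a>0$ with probability at most $\exp(-a^2/(2R^2))$. By Lemma~\ref{lem:entropy},
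\[
\Expect\xi(R)\le cR\sqrt{m\log(e+R^2/m)}.
\]
Choose a universal $K\ge2^{15}$ such that this is at most $R^2/128$ whenever $R^2\ge Km$. For $t\ge0$, let $R_j^2=4^jK(m+t)$. Then $\xi(R_j)\le R_j^2/64$ for all $j\ge0$, except with probability
\[
\sum_{j\ge0}\exp(-2^{-15}R_j^2)\le\sum_{j\ge0}\exp\big(-4^j(m+t)\big)\le e^{-t}.
\]
On this event, a matrix with $R_{j-1}<\sigma(X)\le R_j$ for some $j\ge1$ contributes at most $R_j^2/8-R_{j-1}^2/2=0$ to $\Xi$. A matrix with $\sigma(X)\le R_0$ contributes at most $R_0^2/8$. So $\Xi\le K(m+t)/8$ with probability at least $1-e^{-t}$, for every $U$. Integrating this tail bound and applying Jensen's inequality, we get
\[
\Expect\exp(2NZ_L/K)\le\Expect\exp(2\Xi/K)\le\tfrac43e^{m/4}\le e^m.
\]
This is Proposition~\ref{prop:key}, with $c_0=K/2$. \qed

\section{A lattice example}\label{s:lattice}
In this section we show that the rates in Theorem~\ref{th:ml}(a) and Corollary~\ref{cor:stein} cannot be improved in general, even on a planar graph of degree at most six. The triangular lattice has vertex set $\{0,\ldots,\sqrt n-1\}^2$, and two vertices are adjacent when they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. It has $n\le m\le4n$ parameters. Let $\cK$ be the set of matrices supported on this graph with $\alpha\id\preceq X\preceq\beta\id$, where $0<\alpha<\beta<\infty$, and let $\kappa=\beta/\alpha$.

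\begin{theorem}\label{th:lower}
Let $n$ be a perfect square and $1\le N\le\sqrt n/4$. There is $\kappa_0(n,N)$ such that the following holds when $\kappa\ge\kappa_0$. For every estimator $\tilde X\succ0$, there is $C^{-1}\in\cK$ for which, with probability at least $1/2$, more than $n/(512N)$ eigenvalues of $(C\tilde X)^{-1}$ lie outside $[\kappa^{-1/32},\kappa^{1/32}]$.
\end{theorem}

For large $\kappa$, each such eigenvalue contributes at least a constant to $\delta$ and to $\cW$, and at least $c\log\kappa$ to Stein's loss. In this regime the minimax risks are thus of order $m/N$, $m/N$ and $(m/N)\log\kappa$, and the solution of (\ref{eq:ml}) attains all three.

The proof hides unrestricted Gaussian models on $4N$ variables inside the lattice. It relies on semidefinite matrices of large corank supported on triangular grids, which go back to Colin de Verdi\`ere \cite{Coli98} (see also \cite{Laur14}). Constants in $O(\cdot)$ may now depend on $n$ and $N$.

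\paragraph{Step 1.}
Let $t=4N$ and consider the vertices $(i,l)$ with $i,l\ge0$ and $i+l\le t-1$. The quadratic form
\[
\sum_{i+l\le t-2}(y_{i,l+1}-y_{i,l}-y_{i+1,l})^2
\]
is supported on the lattice. Its kernel consists of the vectors $y_{i,l}=p_{i,l}^Tv$ with $v\in\reals^t$, where $p_{i,l}\in\reals^t$ is the coefficient vector of the polynomial $\zeta^i(1+\zeta)^l$. The matrix $p_{i,l}p_{i,l}^T$ lists the coefficients of $(\zeta\zeta')^i((1+\zeta)(1+\zeta'))^l$. Since $\zeta\zeta'$ and $(1+\zeta)(1+\zeta')$ are algebraically independent, these $t(t+1)/2$ matrices are linearly independent, and so form a basis of $\symm_t$.

The lattice contains $q=\lfloor\sqrt n/t\rfloor^2\ge n/(64N^2)$ disjoint translates of this triangle. Let $M\succeq0$ be the sum of their quadratic forms, plus the identity on the unused vertices. Its kernel is the range of a matrix $P\in\reals^{n\times qt}$ of full column rank, built from the rows $p_{i,l}^T$. By the basis property, every $\Theta=\Theta_1\oplus\cdots\oplus\Theta_q$ with $\Theta_j\in\symm_t$ can be written as $P^T\Lambda(\Theta)P$, where $\Lambda(\Theta)$ is diagonal and linear in $\Theta$.

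\paragraph{Step 2.}
Let $\mu=\kappa^{1/4}$. Draw $B=(B_1,\ldots,B_q)$ with the $B_j$ independent and uniform on the unit Frobenius ball of $\reals^{N\times3N}$, and set
\[
\Theta_B=\id+\mu\bigoplus_{j=1}^q[\,\id\ \ B_j\,]^T[\,\id\ \ B_j\,],\qquad X_B=\mu^3M+\Lambda(\Theta_B).
\]
Choose $Q\in\reals^{n\times(n-qt)}$ with $Q^TMQ=\id$, and let $R=[\,P\ \ \mu^{-3/2}Q\,]$, which is invertible. Uniformly in $B$, we have $R^TX_BR=\Theta_B\oplus\id+O(\mu^{-1/2})$. Since $\Theta_B\succeq\id$, for large $\mu$,
\begin{equation}\label{eq:sandwich}
\tfrac12\id\preceq R^TX_BR\preceq2(\Theta_B\oplus\id).
\end{equation}
In particular $X_B\succ0$, $\|X_B^{-1}\|=O(1)$ and $\|X_B\|=O(\mu^3)$. As $\kappa=\mu^4$, a common scalar multiple of all the $X_B$ lies in $\cK$ for large $\kappa$. This scalar can be absorbed by rescaling the data and the estimator, so we take $C^{-1}=X_B$. We have $\det\Theta_B\le(1+2\mu)^{qN}$. By (\ref{eq:sandwich}), the density of $(R^{-1}y_1,\ldots,R^{-1}y_N)$ is then at most $O(\mu^{qN^2/2})$ times the density of $N$ independent $\mathcal N(0,2\id)$ vectors.

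\paragraph{Step 3.}
Say that a matrix $X\succ0$ \emph{fits} $B$ if at most $qN/8$ eigenvalues of $X^{-1}X_B$ lie outside $[\mu^{-1/8},\mu^{1/8}]$. If $X$ fits both $B$ and $B'$, then $y^TX_By\le\mu^{1/4}y^TX_{B'}y$ on a subspace of codimension at most $qN/4$. Apply this to
\[
y=P\,(-B_1'v_1,v_1,\ldots,-B_q'v_q,v_q),\qquad v_j\in\reals^{3N},
\]
and put $D=\bigoplus_j(B_j-B_j')$. For such $y$ we have $y^TX_{B'}y\le2\|v\|^2$ and $y^TX_By\ge\mu\|Dv\|^2$. So at least $3qN/4$ of the $qN$ eigenvalues of $DD^T$ are at most $2\mu^{-3/4}$. All of them are at most $4$, and hence
\[
\det DD^T=O(\mu^{-9qN/16}).
\]

The function $A\mapsto\det(AA^T)^{-N}$ is locally integrable on $\reals^{N\times3N}$. Indeed, for a standard Gaussian $A$, $\det AA^T$ is a product of independent chi-square variables, each with more than $2N$ degrees of freedom. The expectation of $\det(DD^T)^{-N}$ over $B$ is therefore $O(1)$, uniformly in $B'$. By Markov's inequality, the set of $B$ that a given $X$ fits has probability $O(\mu^{-9qN^2/16})$, uniformly in $X$.

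Combining this with the density bound of Step 2, the probability that $\tilde X$ fits $B$, taken over both $B$ and the sample, is
\[
O\big(\mu^{qN^2/2-9qN^2/16}\big)=O\big(\mu^{-qN^2/16}\big),
\]
uniformly over estimators. This is below $1/2$ for large $\kappa$, so some $B$ is fitted with probability less than $1/2$. Since $qN/8\ge n/(512N)$ and $\mu^{1/8}=\kappa^{1/32}$, Theorem~\ref{th:lower} follows. \qed

\end{document}
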